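\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{circuitikz}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lma}

\title{A Short Proof of the Universal Approximation Theorem\\ for Nonlinear Resistive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resistive networks are candidate hardware for energy-efficient machine learning. Scellier and Mishra showed that circuits of ideal voltage sources, resistors, diodes and voltage-controlled voltage sources approximate every continuous function uniformly on compact sets. Their proof combines the density of ReLU neural networks with a perturbation analysis of a layered circuit. We give a proof that needs neither. We write down a circuit with one layer of diodes directly from finitely many values of the target function. Each output is exactly a difference of two maxima of affine functions, and the error bound follows from uniform continuity. The complete proof consists of two short lemmas and invokes no earlier approximation theorem.
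\end{abstract}

\section{Introduction}

The energy cost of machine learning has revived interest in circuits that compute by settling to a steady state. Resistive networks are attractive for this purpose because they can be trained with local rules, such as equilibrium propagation \cite{scellier2017,kendall2020}. As with any trainable model, one would like to know which functions they can represent.

Scellier and Mishra \cite{sm} answered this question: with diodes and voltage-controlled voltage sources (VCVSs), resistive networks are universal approximators. They start from the density of neural networks with rectified linear units (ReLU) \cite{leshno1993}, and imitate such a network by a layered circuit, called a `deep resistive network'. Since each layer draws current from the preceding one, the imitation is inexact. To control the error, they derive the coupled steady-state equations, prove a maximum principle by backward induction, scale the conductances of layer $\ell$ by $\gamma^\ell$, and pass to the limit $\gamma\to0$ in a forward induction. Later results concern other models. Lipka-Bartosik \emph{et al.} \cite{lipka2026} treat thermodynamic networks, again by a limiting reduction to neural networks. Van Waarde \emph{et al.} \cite{waarde2026} treat networks of strictly monotone elements without amplifiers, and approximate continuous, monotone, shift-equivariant functions through smoothed min-max functions.

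In this paper, we prove the theorem of \cite{sm}, with the same hypotheses and conclusion, by a direct construction. If $K$ is large and the points $c_j$ are sufficiently dense, then a scalar function $f$ satisfies
\[
f(x)\;\approx\;\max_j\big(f(c_j)-K|x-c_j|^2\big)\;-\;\max_j\big(-K|x-c_j|^2\big).
\]
Adding $K|x|^2$ inside both maxima leaves their difference unchanged and makes every term affine in $x$. Each remaining operation is then elementary for a circuit. Sources in series produce an affine function, diodes meeting at a node select a maximum, and the voltage between two nodes is a difference. No nonlinear stage feeds another, so there is no interaction between layers to estimate.

The ingredients are known. Diode selectors and piecewise-linear function generators are classical in analog computing \cite{stern1956,wilkinson1963,chua1978}, and Kendall \emph{et al.} \cite{kendall2020} read outputs as differences of potentials. The density of differences of two maxima of affine functions is the universality theorem for maxout networks of Goodfellow \emph{et al.} \cite{goodfellow2013}. The formula above is a variant of an interpolant of Siahkamari \emph{et al.} \cite{siahkamari2020}, and Bal\'azs \cite[Section 5.3]{balazs2025} uses a closely related construction to approximate Lipschitz functions. We bound its error with the quadratic inequality familiar from the proof of Korovkin's theorem \cite{korovkin1960}. Our contribution is to combine these ideas into a short proof of the circuit theorem. We assume none of the results just cited.

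\section{Nonlinear Resistive Networks}
\label{sec:model}

We use the model of \cite{sm}. A `nonlinear resistive network' is a finite circuit built from four kinds of ideal elements. With $v$ the voltage across an element and $i$ the current through it, their laws are as follows.
\begin{itemize}
\item A voltage source fixes $v$ and allows any $i$.
\item A resistor of conductance $g\ge0$ imposes $i=gv$.
\item A diode imposes $i\ge0$, $v\le0$ and $iv=0$. For a diode `from $P$ to $Q$', the current is counted from $P$ to $Q$, and $v$ is the potential of $P$ minus that of $Q$.
\item A VCVS of gain $A>0$ senses a voltage $v_{\rm in}$ without drawing current, and acts between its output terminals as a voltage source of value $Av_{\rm in}$.
\end{itemize}
Conductances and gains may be chosen freely, and loops of sources are excluded. A `steady state' is an assignment of node potentials and branch currents that obeys these laws and Kirchhoff's current law (KCL). Kirchhoff's voltage law holds automatically, since we work with potentials. One node, `ground', has potential zero.

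The input $x\in\mathbb{R}^q$ sets the values of $q$ designated voltage sources. The output consists of the voltages across $r$ designated branches. Ours will be open branches ($g=0$) between pairs of output nodes, as in \cite[Figure 1]{sm}. We say that the network `implements' $F:\mathbb{R}^q\to\mathbb{R}^r$ if, for each $x$, a steady state exists and every steady state has output $F(x)$.

\begin{restatable}[Scellier and Mishra]{thm}{mainthm}
\label{thm:main}
Let $f:\mathbb{R}^q\to\mathbb{R}^r$ be continuous, let $C\subset\mathbb{R}^q$ be compact, and let $\epsilon>0$. Then some nonlinear resistive network with $q$ input voltage sources and $r$ output branches implements a function $F$ such that
\[
\|F(x)-f(x)\|\le\epsilon\qquad\text{for all }x\in C.
\]
\end{restatable}

We may assume that $C$ is nonempty and, since all norms on $\mathbb{R}^r$ are equivalent, that $\|\cdot\|$ is the maximum norm. We write $|\cdot|$ for the Euclidean norm on $\mathbb{R}^q$.

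\section{Universal Approximation Through Differences of Maxima}
\label{sec:construction}

The argument has three steps. We approximate $f$ by differences of maxima of affine functions (Lemma~\ref{lma:approx}), describe a circuit that computes one such maximum exactly (Lemma~\ref{lma:max}), and place $r+1$ of these circuits side by side (Section~\ref{sec:assembly}). The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Differences of Maxima}

Let $f_1,\dots,f_r$ be the components of $f$, and put $f_0:=0$. Given $K>0$ and points $c_1,\dots,c_N\in C$, define, for $0\le k\le r$ and $1\le j\le N$,
\begin{equation}
\label{eq:affine}
a_{kj}(x):=f_k(c_j)+K\big(2c_j\cdot x-|c_j|^2\big),
\qquad
M_k(x):=\max_{1\le j\le N}a_{kj}(x).
\end{equation}
Each $a_{kj}$ is an affine function of $x$.

\begin{restatable}[Approximation by differences of maxima]{lma}{approxlemma}
\label{lma:approx}
One can choose $K$ and $c_1,\dots,c_N$ so that
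\[
|M_k(x)-M_0(x)-f_k(x)|\le\epsilon\qquad\text{for all }x\in C\text{ and }1\le k\le r.
\]
\end{restatable}

\subsection{Max Unit}

Connect one terminal of each input source to ground. For an affine function $a(x)=b+\sum_{m=1}^q w_mx_m$, a `chain' is the following series connection, starting at ground: a voltage source of value $b$ and, for each $w_m\neq0$, a VCVS of gain $|w_m|$ that senses $x_m$, oriented according to the sign of $w_m$. The free end of the chain has potential $a(x)$, whatever current the chain carries.

For affine functions $a_1,\dots,a_N$, a `max unit' consists of their $N$ chains and one output node (Figure~\ref{fig:max}). A resistor of conductance $1$ joins the end of the first chain to the output node. A diode runs from the end of every other chain to the output node.

\begin{figure}[ht]
\centering
\begin{circuitikz}[american]
\draw (0,0) to[generic, l=$a_1(x)$] (0,1.8) to[R] (0,3.6);
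\draw (2.5,0) to[generic, l=$a_2(x)$] (2.5,1.8) to[D] (2.5,3.6);
\draw (6,0) to[generic, l=$a_N(x)$] (6,1.8) to[D] (6,3.6);
\draw (0,3.6) to[short,-o] (7.2,3.6) node[right]{$v$};
\draw (0,0) -- (6,0);
\draw (4.2,0) node[ground]{};
\node at (4.2,2.2) {$\cdots$};
\end{circuitikz}
\caption{\textbf{A max unit.} Each box is a chain of sources, labeled by the potential at its upper end.}
\label{fig:max}
\end{figure}

\begin{restatable}[Equation of a max unit]{lma}{maxlemma}
\label{lma:max}
For each $x\in\mathbb{R}^q$, the max unit has a steady state. In every steady state, its output node has potential $\max_j a_j(x)$.
\end{restatable}

\subsection{Approximating a Continuous Function With Max Units}
\label{sec:assembly}

Choose $K$ and $c_1,\dots,c_N$ as in Lemma~\ref{lma:approx}. For each $k=0,\dots,r$, build the max unit of $a_{k1},\dots,a_{kN}$. All units have the same ground and sense the same $q$ input sources. For $1\le k\le r$, the $k$-th output branch runs from the output node of unit $k$ to that of unit $0$. This is the network of Theorem~\ref{thm:main}.

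As an example of what such a network computes, take $q=r=1$, $K=2$, and the points $-1,0,1$ with values $0,1,0$. The two output nodes have potentials $\max(1,4|x|-2)$ and $\max(0,4|x|-2)$. The voltage between them is a trapezoidal bump, equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge\frac34$.

\section{Discussion}

The universality of nonlinear resistive networks can be proved without neural networks. Lemma~\ref{lma:approx}, which uses only compactness and uniform continuity, replaces the density theorem for ReLU networks. Lemma~\ref{lma:max}, an exact computation at one node, replaces the coupled equations, the maximum principle and the asymptotic analysis of \cite{sm}. It also supplies the existence of a steady state. One could instead avoid the asymptotic analysis by isolating every ReLU neuron with a VCVS, but that proof would still rest on the density theorem.

Our network stores $f$ in source values and gains, as Theorem~\ref{thm:main} permits. For learning, one prefers to store it in conductances and to use just $2q$ VCVSs with a common gain, as the circuits of \cite{sm} do. Appendix~\ref{sec:conductances} shows that the same approach meets these further requirements. That appendix is not needed for Theorem~\ref{thm:main}.

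The longer route of \cite{sm} has a benefit of its own: it translates any given ReLU network into a deep resistive network of comparable size. We bypass that intermediate result and do not reprove it. Our circuits have a different architecture, and their size is proportional to the number of sample points, which is in general exponential in $q$. Like \cite{sm}, we assume ideal elements and do not prove that training finds the parameters we construct.

\appendix

\section{Proofs}
\label{sec:proofs}

We prove the two lemmas, which are independent of each other, and then deduce Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lma:approx}}

\approxlemma*

\begin{proof}
Let $B>0$ bound every $|f_k|$ on $C$. By uniform continuity, there is $\delta>0$ such that $|f_k(x)-f_k(y)|\le\epsilon/2$ for all $k$ and all $x,y\in C$ with $|x-y|\le\delta$. Set $K:=2B/\delta^2$. Then
\begin{equation}
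\label{eq:quadratic}
|f_k(x)-f_k(y)|\le\frac{\epsilon}{2}+K|x-y|^2\qquad\text{for all }x,y\in C,
\end{equation}
because the last term exceeds $2B$ when $|x-y|>\delta$. By compactness, choose $c_1,\dots,c_N\in C$ such that every point of $C$ is within distance $\sqrt{\epsilon/(2K)}$ of one of them.

Fix $x\in C$, and let $c_n$ be a nearest point to $x$ among the $c_j$, so that $K|x-c_n|^2\le\epsilon/2$. Since $2c_j\cdot x-|c_j|^2=|x|^2-|x-c_j|^2$ and $f_0=0$, definition \eqref{eq:affine} gives
\[
M_k(x)-M_0(x)=\max_j\big(f_k(c_j)-K|x-c_j|^2\big)+K|x-c_n|^2 .
\]
By \eqref{eq:quadratic}, every term in the maximum is at most $f_k(x)+\epsilon/2$, so the right-hand side is at most $f_k(x)+\epsilon$. Taking $j=n$ shows that the right-hand side is at least $f_k(c_n)$, which is at least $f_k(x)-\epsilon$ by \eqref{eq:quadratic}.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:max}}

\maxlemma*

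\begin{proof}
Write $a_j$ for $a_j(x)$ and put $M:=\max_j a_j$. Let $v$ be the potential of the output node, and let $i_j$ be the current that flows from ground through chain $j$ into that node. The sources allow any current, and KCL gives the same equation at ground as at the output node. The steady states are therefore the solutions of
\[
\sum_{j=1}^N i_j=0,\qquad i_1=a_1-v,\qquad
i_j\ge0,\quad v\ge a_j,\quad i_j(v-a_j)=0\quad(2\le j\le N).
\]
In any solution, $v-a_1=\sum_{j\ge2}i_j\ge0$, so $v\ge M$. If $v>M$, then $i_j=0$ for all $j\ge2$, whence $v=a_1\le M$, a contradiction. Thus $v=M$.

To obtain a solution, set $v=M$. If $a_1=M$, let all currents be zero. Otherwise, pick $n\ge2$ with $a_n=M$, set $i_n=-i_1=M-a_1$, and let the other currents be zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\mainthm*

\begin{proof}
Consider the network of Section~\ref{sec:assembly}. Its sources, controlled or not, form a tree rooted at ground, so there is no loop of sources. The output branches and the sensing terminals carry no current, so a steady state of the network is just a steady state of each max unit. By Lemma~\ref{lma:max}, the network implements $F=(M_1-M_0,\dots,M_r-M_0)$. By Lemma~\ref{lma:approx}, $\|F(x)-f(x)\|\le\epsilon$ for all $x\in C$.
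\end{proof}

\section{Conductances as Weights}
\label{sec:conductances}

In this appendix, we replace each chain by a voltage divider. We borrow from \cite{kendall2020,sm} the use of inputs of both signs, and from \cite{sm} the use of a resistor to ground to normalize the total conductance at a node.

\begin{thm}[Universality with conductances as weights]
\label{thm:conductances}
The network in Theorem~\ref{thm:main} can be chosen with the following properties. Apart from the $q$ input sources, its only sources are $2q$ grounded VCVSs of a common gain $A$, which supply the potentials $\pm Ax_1,\dots,\pm Ax_q$, and two grounded sources, which supply $\pm A$. For every input, its steady state is unique, currents included.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lma:approx} with $\epsilon/2$ in place of $\epsilon$. Adding one constant to all the $a_{kj}$ does not change $M_k-M_0$, so we may assume that $0\le a_{kj}\le R$ on $C$ for some $R>0$. Put $x_0:=1$ and write $a_{kj}(x)=\sum_{m=0}^q w_{kjm}x_m$. Choose $A>\max_{k,j}\sum_m|w_{kjm}|$ and $g:=\epsilon/(2R)$.

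For each $(k,j)$, create a hidden node. For each $w_{kjm}\ne0$, join it by a conductance $|w_{kjm}|/A$ to the source that supplies $\operatorname{sgn}(w_{kjm})Ax_m$. Join it also to ground by a conductance $1-\sum_m|w_{kjm}|/A$. For each $k=0,\dots,r$, create an output node, joined to ground by a conductance $g$, and place a diode from each hidden node $(k,j)$ to output node $k$. With $v_k$ the potential of output node $k$, the outputs are $v_k-v_0$ for $1\le k\le r$.

If hidden node $(k,j)$ has potential $u$, its resistors deliver the total current $a_{kj}(x)-u$, and by KCL this is the current in its diode. The diode law says that $a_{kj}(x)-u$ and $v_k-u$ are nonnegative and that one of them is zero. Equivalently, $u=\min(a_{kj}(x),v_k)$. Hence KCL at output node $k$ reads
\begin{equation}
\label{eq:kcl}
g\,v_k=\sum_{j=1}^N\max\big(0,\,a_{kj}(x)-v_k\big).
\end{equation}
As functions of $v_k$, both sides are continuous, the left side increases strictly from $-\infty$ to $+\infty$, and the right side is nonincreasing. So \eqref{eq:kcl} has exactly one solution. These solutions determine all potentials and all resistor and diode currents. KCL at the ungrounded terminal of each source determines its current, and KCL at ground follows from KCL at all other nodes. The steady state therefore exists and is unique.

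Now let $x\in C$. If $v_k>M_k(x)$, the right side of \eqref{eq:kcl} is zero, while the left side is positive because $M_k(x)\ge0$. Thus $v_k\le M_k(x)\le R$. Keeping only the largest term of the sum in \eqref{eq:kcl}, we get
\[
0\le M_k(x)-v_k\le g\,v_k\le gR=\frac{\epsilon}{2},\qquad 0\le k\le r.
\]
Consequently $v_k-v_0$ is within $\epsilon/2$ of $M_k(x)-M_0(x)$, and so within $\epsilon$ of $f_k(x)$.
\end{proof}

\end{document}
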